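\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bm}{\boldsymbol}
\newcommand{\x}{{\bm x}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bga}{{\bm\gamma}}
\newcommand{\bze}{{\bm\zeta}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Er}{\widehat{\mathbb E}_{\mathrm{root}}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Sample Complexity of Data-driven Multistage Stochastic Programming without Density Lower Bounds or Bounded States}
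\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $T$-stage stochastic program driven by an unknown $p$-dimensional Markov process must be solved from historical data. Park and Hanasusanto obtained the sample complexity $\tO(T^{p+3}\epsilon^{-p-2})$ for an $\epsilon$-optimal first-stage decision, assuming a transition density that is bounded away from zero. We remove that assumption and lower the bound to $\tO(T^{p+2}\epsilon^{-p-2})$. The density lower bound is replaced by a coverage condition at the initial state, and relaxation times up to $T^2$ leave the rate unchanged. Costs and constraints may depend on the entire history, since only the number of new decisions per stage enters the bound. A version for a single trajectory needs no mixing assumption at all, only enough returns to the vicinity of the initial state. The method is a recombining scenario tree with a heavy-tailed multiscale kernel, which keeps a typical scenario from reusing the same observations, whatever the data are. A lower bound shows that the dependence on horizon, accuracy, decision dimension and coverage is optimal up to logarithms.
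\end{abstract}

\section{Introduction}
A multistage stochastic programming (MSP) problem with horizon $T$ has the form
\begin{equation}\label{eq:msp}
\min_{\x_1\in\mc X_1(\x_0,\bxi_1)}F(\x_1),
\end{equation}
with the nested objective
\[
F(\x_1)=c_1(\x_1,\bxi_1)+\EE\Big[\min_{\x_2\in\mc X_2(\x_1,\bxi_2)}c_2(\x_2,\bxi_2)+\cdots+\EE\Big[\min_{\x_T\in\mc X_T(\x_{T-1},\bxi_T)}c_T(\x_T,\bxi_T)\,\Big|\,\bxi_{T-1}\Big]\cdots\,\Big|\,\bxi_1\Big].
\]
The decisions $\x_t$ belong to $\RR^{d_t}$, the costs $c_t$ are continuous, and the feasible sets $\mc X_t$ are closed-valued measurable multifunctions. The data $\bxi_1,\bxi_2,\ldots$ form a time-homogeneous Markov process on a Borel set $\Xi\subseteq\RR^p$. The vectors $\x_0$ and $\bxi_1$ are given, but the transition law can only be learned from past trajectories. We ask how long these must be in order to find an \emph{$\epsilon$-optimal} decision, that is, a feasible $\x_1$ with $F(\x_1)\le\min F+\epsilon$.

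Even with a known transition law, the guarantees for sample average approximation require a number of scenarios exponential in $T$ \cite{Sha06,SN05}. When only data are available, conditional distributions are usually estimated with kernels \cite{OS02,PJH22,PP16} or partitions \cite{BBBW22}. The closest work to ours is that of Park and Hanasusanto \cite{PH24}. Their Markov Recombining Scenario Tree (MRST) places the observations of two trajectories at the nodes of a recombining tree and weights the arcs with a compactly supported kernel. Their main theorem gives the sample complexity $\tO(T^{p+3}\epsilon^{-p-2})$. We know of no better published bound in their setting.

Two features limit that theorem. First, the transition density must be at least some $\underline f>0$ on all of $\Xi\times\Xi$. The process can then jump anywhere in one step, and it forgets its past within a bounded time. This excludes persistent regimes and most autoregressions, including the Gaussian one in the experiments of \cite{PH24}.

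Second, the error of each stage is bounded uniformly over all histories leading to that stage, which costs a factor $T$. If all decisions stayed in one bounded set of fixed dimension, with Lipschitz value functions on it, a single net of that set would avoid the loss. The assumptions of \cite{PH24,Sha06}, however, restrict only individual feasible sets. They allow dynamics such as $x_t=2x_{t-1}+v_t$ with $|v_t|\le1$, whose reachable sets grow exponentially.

We overcome both limitations with one construction. The results are the following.
\begin{enumerate}
\item We introduce a recombining tree that smooths the data on all dyadic scales between roughly $\epsilon/T$ and $\epsilon$. Its sample complexity is $\tO(\Gamma d\,T^{p+2}\epsilon^{-p-2})$ for processes with relaxation time up to $T^2$. Here $\Gamma$ measures how well the data cover the first transition, and $d$ is the dimension of a single feasible set. The transition density may vanish, and neither the size nor the dimension of the set of reachable decisions matters. The result covers the setting of \cite{PH24} as well as Gaussian autoregressions.
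\item With a single trajectory, and with no assumption of mixing, stationarity or coverage, we show that $\tO(d\,T^{p+2}\epsilon^{-p-2})$ visits to a ball around $\bxi_1$ suffice. The radius of the ball does not depend on $T$.
\item We prove a lower bound for arbitrary methods that matches the first result in $\Gamma$, $d$, $T$ and $\epsilon$ up to logarithms.
\end{enumerate}

\paragraph{Notation}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\ldots,N\}$, and $\II(\cdot)$ is the indicator of an event. We write $\EE_{\bxi}[g]$ for the expectation of $g$ at the next state when the current state is $\bxi$. Random variables and their realizations share a symbol. The notation $\tO(\cdot)$ hides logarithms and factors that depend only on $p$. Throughout, $T\ge3$ and $N\ge2$.

\section{Problem Statement}\label{sec:problem}
The value functions of \eqref{eq:msp}, which we take to be Borel, satisfy $Q_{T+1}=0$ and
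\begin{equation}\label{eq:dp}
Q_t(\x_{t-1},\bxi_t)=\min_{\x_t\in\mc X_t(\x_{t-1},\bxi_t)}c_t(\x_t,\bxi_t)+m_t(\x_t,\bxi_t),\qquad m_t(\x,\bxi):=\EE_{\bxi}[Q_{t+1}(\x,\cdot)].
\end{equation}
In particular, $F=c_1(\cdot,\bxi_1)+m_1(\cdot,\bxi_1)$. We observe two independent trajectories $\bga_1,\ldots,\bga_N$ and $\bze_1,\ldots,\bze_{N+1}$ of the process. The first is closed into a cycle by the convention $\bga_{N+1}:=\bga_1$.

\subsection{Multiscale Recombining Scenario Tree Method}
The method has positive parameters $h,r,\eta,\ell$ and an integer parameter $n$. They are chosen in Section~\ref{sec:analysis}.

\paragraph{Arcs after the second stage.}
At each stage $t\ge3$ the nodes are $\bga_1,\ldots,\bga_N$. Put
\[
\bar k=\lceil\log_2T\rceil,\qquad\theta=2^{-(p+1)/2},\qquad q_k=\theta^k-\theta^{k+1}\ \ (0\le k<\bar k),\qquad q_{\bar k}=\theta^{\bar k},
\]
so that $\sum_kq_k=1$. The cubes of \emph{level} $k$ are the sets $2^kh(\bm j+[0,1)^p)$ with $\bm j\in\mathbb Z^p$. Let $C_k(\bxi)$ be the one containing $\bxi$, and let $n_k(\bxi)$ be the number of $i\in[N]$ with $\bga_i\in C_k(\bxi)$. Whenever $n_0(\bxi)>0$, and in particular at every $\bga_i$, define
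\begin{equation}\label{eq:kernel}
\mc K(\bxi,\bxi')=\sum_{k=0}^{\bar k}q_k\frac{\II(\bxi'\in C_k(\bxi))}{n_k(\bxi)},\qquad
\hE_{\bxi}[g]=\sum_{i=1}^N\mc K(\bxi,\bga_i)\,g(\bga_{i+1}).
\end{equation}
Thus one step in the tree draws a level $k$ with probability $q_k$, draws an observation uniformly from the current cube of that level, and moves to the historical successor of that observation.

\paragraph{Arcs from the root.}
Let $B=\{\bxi\in\Xi:\|\bxi-\bxi_1\|\le r\}$. Take the first $n$ indices $i\le N$ with $\bze_i\in B$. Their successors $\bze_{i+1}$ are the second-stage nodes, and $\Er$ denotes the average over these nodes. The \emph{single-trajectory version} uses the first $n$ indices $i\le N-1$ with $\bga_i\in B$ instead. In either version, the method abstains if fewer than $n$ indices are available.

\paragraph{Pruning.}
The \emph{overlap} of a sequence of nodes $\bxi_2,\ldots,\bxi_{T-1}$ is
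\begin{equation}\label{eq:overlap}
Z=\sum_{s=2}^{T-1}\sum_{t=2}^{T-1}\mc K(\bxi_s,\bxi_t).
\end{equation}
It is large when many stages rely on the same few observations. Let $\omega(\bxi)$ be the expectation of $Z$ when $\bxi_2=\bxi$ and the later nodes are drawn according to \eqref{eq:kernel}. Set $\omega(\bxi)=\infty$ if $n_0(\bxi)=0$, and define
\[
u(\bxi)=\min\big\{1,\,3\sqrt{T\ell\,\omega(\bxi)}\big\}.
\]
The function $u$ is computed from the first trajectory alone and is constant on cubes of level $0$. A second-stage node with $u=1$ is \emph{pruned}: it is given no children.

\paragraph{The approximate problem.}
From each compact feasible set $\mc X_t(\x_{t-1},\bxi_t)$ we extract a finite \emph{menu} $\mc A_t(\x_{t-1},\bxi_t)$. Select a minimizer of $c_t(\cdot,\bxi_t)$, delete the open ball of radius $\eta$ around it, and repeat until nothing is left. We then solve
\begin{equation}\label{eq:adp}
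\widehat Q_t(\x_{t-1},\bxi_t)=\min_{\x_t\in\mc A_t(\x_{t-1},\bxi_t)}c_t(\x_t,\bxi_t)+\widehat m_t(\x_t,\bxi_t).
\end{equation}
Here $\widehat m_1(\x,\bxi_1)=\Er[\widehat Q_2(\x,\cdot)]$. We put $\widehat m_t=0$ at stage $T$ and at pruned second-stage nodes, and $\widehat m_t(\x,\bxi)=\hE_{\bxi}[\widehat Q_{t+1}(\x,\cdot)]$ at all other nodes. The output is a first-stage minimizer $\widehat\x_1$.

\begin{remark}\label{rem:full}
The menus spare us any regularity assumption on $\widehat Q_t$. Suppose that the approximate value functions obtained by minimizing over the full feasible sets have the Lipschitz property in \ref{A2} below, as stated for MRST in \cite[Lemma~1]{PH24}. Then $\mc A_t$ may be replaced by $\mc X_t$ in \eqref{eq:adp}. Our proofs cover this \emph{unrestricted form} too. All arc weights are nonnegative, so the unrestricted form of a linear or convex problem is again linear or convex.
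\end{remark}

\section{Sample Complexity Analysis}\label{sec:analysis}
Fix $\epsilon,\delta\in(0,1)$. In the assumptions below, decisions range over everything reachable by feasible choices along some sequence of points of $\Xi$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Every feasible set is nonempty and compact, has diameter at most $D$, and lies in an affine subspace of dimension at most $d$.
\item\label{A2} For $t\in[T-1]$, the function $Q_{t+1}$ takes values in $[0,1]$. For each $\bxi\in\Xi$, the map $Q_{t+1}(\cdot,\bxi)$ is $L$-Lipschitz on each individual feasible set $\mc X_t(\x_{t-1},\bxi_t)$.
\item\label{A3} The transition law has a density $f(\cdot|\cdot)$ with respect to some probability measure $\nu$ on $\Xi$, and $\EE\int f(\bxi|\bga_i)^2\,\nu(\mathrm d\bxi)\le S$ for all $i\in[N]$. Some fixed cube $\Xi_0$ of side $\Delta\ge1$, parallel to the axes, contains all observations with probability at least $1-\delta$.
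\item\label{A4} For $t\in[T-1]$ and every $\x_t$, the map $m_t(\x_t,\cdot)$ is $M$-Lipschitz on $\Xi$, where $M\ge1$.
\item\label{A5} There are a finite measure $\mu$ on $\Xi$ and constants $\tau,\Gamma\ge1$ with two properties. For each Borel set $G$, the number $N(G)$ of visits to $G$ among the first $N$ states of either trajectory satisfies
\begin{equation}\label{eq:visits}
\EE\,e^{-N(G)/\tau}\le e^{-N\mu(G)/\tau}.
\end{equation}
For each $\bxi\in B$ and each bounded Borel function $g$,
\begin{equation}\label{eq:cover}
(\EE_{\bxi}[g])^2\le\Gamma\int g^2\,\mathrm d\mu.
\end{equation}
\end{enumerate}
Assumptions \ref{A1}, \ref{A2} and \ref{A4} follow from those of \cite{PH24} with $d=\max_td_t$. They also permit $\x_t=(\x_{t-1},\bxi_t,\bm v_t)$ with a new decision $\bm v_t\in\RR^d$, so costs and constraints may depend on the whole history. The constant $S$ in \ref{A3} will enter only through its logarithm.

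In \ref{A5}, one should think of $\mu$ as a multiple of the stationary law and of $\tau$ as the relaxation time; see Proposition~\ref{prop:gap}. Condition \eqref{eq:cover} is an $L^2$ concentrability condition of the kind used in offline reinforcement learning \cite{MS08,XJ20}, imposed here only near $\bxi_1$.

We use the abbreviations
\begin{equation}\label{eq:ell}
\kappa=\sum_{k=0}^{\bar k}2^{-k(p-1)/2},\qquad A=\big\lfloor(1+2D/\eta)^d\big\rfloor,\qquad\ell=\log\frac{4AN^3S}{\delta^2}.
\end{equation}
Note that $\kappa<4$ for $p\ge2$ and $\kappa=\bar k+1$ for $p=1$. Also $S\ge1$, and hence $\ell\ge1$. We state the main result first.

\begin{theorem}[Sample Complexity of the Multiscale Tree]\label{thm:main}
Assume \ref{A1}--\ref{A4}, and set
\[
r=\frac{\epsilon}{20M},\quad\eta=\frac{\epsilon}{20LT},\quad h=\frac{\epsilon}{20\sqrt p\,\kappa MT},\quad K=\Big(\frac{3\Delta}{h}\Big)^p,\quad U=\frac{18\kappa}{\theta}\,T^2\ell K.
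\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item Assume also \ref{A5}, and let $n=\lceil800\ell/\epsilon^2\rceil$. If
\begin{equation}\label{eq:N}
N\ge\frac{25\,\Gamma\,(U+\tau\ell K)}{\epsilon^2}\qquad\text{and}\qquad N\mu(B)\ge n+\tau\ell,
\end{equation}
then the method returns an $\epsilon$-optimal decision with probability at least $1-5\delta$. When $\mu(B)$ is at least a constant times $r^p/\Gamma$, a sufficient length is therefore
\[
N=\tO\Big(\Gamma d\,(\Delta M)^p\Big(1+\frac{\tau}{T^2}\Big)\,T^{p+2}\epsilon^{-p-2}\Big).
\]
\item Without \ref{A5}, run the single-trajectory version with
\[
n=\lceil16U/\epsilon^2\rceil=\tO\big(d\,(\Delta M)^p\,T^{p+2}\epsilon^{-p-2}\big).
\]
The probability that it returns a decision which is not $\epsilon$-optimal is at most $4\delta$.
\end{enumerate}
\end{theorem}

The ball $B$ does not depend on $T$. By the ergodic theorem, part (b) thus yields the horizon exponent $p+2$ for every bounded stationary ergodic process that satisfies \ref{A3} and gives $B$ positive probability, however slowly it mixes.

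The proof has two main steps. Proposition~\ref{prop:path} bounds the estimation error accumulated along an entire scenario in terms of its overlap. The union bound over histories is then paid once per scenario instead of once per stage. Proposition~\ref{prop:overlap} shows that the average overlap is small for every data set. These two facts give a generalization bound, then a suboptimality bound, and finally Theorem~\ref{thm:main}. We start with two elementary lemmas.

\begin{lemma}\label{lem:menu}
Under \ref{A1}, each menu has at most $A$ points. Allowing repetitions, they can be listed as $A$ Borel functions of $(\x_{t-1},\bxi_t)$. Every feasible point lies within distance $\eta$ of a menu point whose cost $c_t$ is no larger. Consequently, if $g$ is $L$-Lipschitz on the feasible set, restriction to the menu increases the minimum of $c_t(\cdot,\bxi_t)+g$ by at most $L\eta$.
\end{lemma}
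\begin{proof}
Menu points are at least $\eta$ apart, so a comparison of volumes in the affine hull bounds their number by $A$. Each feasible point is deleted at some step. The point selected at that step is within distance $\eta$ of it and costs no more. The sets remaining after each step form a compact-valued measurable multifunction. The minimizers of a continuous function over such a multifunction admit a measurable selection on its domain \cite[Proposition~14.11 and Theorem~14.37]{RW98}.
\end{proof}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $(\mc F_i)_{i\ge1}$ be a filtration. For $i$ in a finite set, let $Y_i$ be $\mc F_{i+1}$-measurable with $\EE[Y_i|\mc F_i]=0$ and $|Y_i|\le w_i$, where $w_i$ is bounded and $\mc F_i$-measurable. If $v>0$ is $\mc F_1$-measurable and $z>0$, then
\[
\PP\Big(\sum_iY_i>\sqrt{2zv}\ \text{ and }\ \sum_iw_i^2\le v\Big)\le e^{-z}.
\]
\end{lemma}
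\begin{proof}
Condition on $\mc F_1$ and put $\lambda=\sqrt{2z/v}$. Hoeffding's lemma gives $\EE[e^{\lambda Y_i}|\mc F_i]\le e^{\lambda^2w_i^2/2}$. Hence $\exp(\lambda\sum_iY_i-\frac{\lambda^2}{2}\sum_iw_i^2)$ has expectation at most one. On the stated event it exceeds $e^z$.
\end{proof}

A \emph{path} consists of states $\bxi_2,\ldots,\bxi_{T-1}$ and decisions $\x_t\in\mc A_t(\x_{t-1},\bxi_t)$ for $t\in[T-1]$. The state $\bxi_2$ is one of $\bga_1,\ldots,\bga_N,\bze_2,\ldots,\bze_{N+1}$ and satisfies $n_0(\bxi_2)>0$. The later states are among $\bga_1,\ldots,\bga_N$. The local error at stage $t$ is
\[
e_t(\x_t,\bxi_t)=\big|\hE_{\bxi_t}[Q_{t+1}(\x_t,\cdot)]-m_t(\x_t,\bxi_t)\big|.
\]
A difficulty is that $\x_t$ depends on the observations visited by the path, and these are correlated with the observations being averaged. We enumerate paths by the indices of their observations, as in sample compression arguments \cite{LW86}, and we remove the correlation by a change of measure.

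\begin{proposition}\label{prop:path}
Assume \ref{A1}--\ref{A4}. With probability at least $1-2\delta$, every path satisfies
\[
\sum_{t=2}^{T-1}e_t(\x_t,\bxi_t)\le T\sqrt p\,\kappa Mh+3\sqrt{T\ell Z},
\]
where $Z$ is its overlap \eqref{eq:overlap}.
\end{proposition}
\begin{proof}
Sums over $s$ and $t$ run from $2$ to $T-1$. Define
\begin{gather*}
Y_{t,i}=Q_{t+1}(\x_t,\bga_{i+1})-m_t(\x_t,\bga_i)\in[-1,1],\\
E_{t,k}=\frac{1}{n_k(\bxi_t)}\sum_{i\in[N]:\,\bga_i\in C_k(\bxi_t)}Y_{t,i},\qquad
Z_k=\sum_{s,t}\frac{\II(C_k(\bxi_s)=C_k(\bxi_t))}{n_k(\bxi_t)}.
\end{gather*}
A cube of level $k$ has diameter $\sqrt p\,2^kh$, and $\sum_kq_k2^k\le\sum_k(2\theta)^k=\kappa$. By \ref{A4},
\[
e_t(\x_t,\bxi_t)\le\sqrt p\,\kappa Mh+\sum_kq_k|E_{t,k}|.
\]
Since $Z=\sum_kq_kZ_k$ and the square root is concave, it suffices to prove that
\begin{equation}\label{eq:level}
\sum_t|E_{t,k}|\le3\sqrt{T\ell Z_k}\qquad\text{for all paths and all levels }k.
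\end{equation}

\noindent\underline{Step 1: codes.} A \emph{code} specifies a level $k$, the positions in the data of $\bxi_2,\ldots,\bxi_{T-1}$, and the menu labels of $\x_1,\ldots,\x_{T-1}$. For each $t=2,\ldots,T-1$ it also specifies a sign $\sigma_t\in\{-1,1\}$ and a guess $n'_t\in[N]$ of the count $n_k(\bxi_t)$. Codes are deterministic objects. Since $\bar k+1\le T$, their number is at most
\[
T\cdot2N^{T-2}\cdot A^{T-1}\cdot(2N)^{T-2}\le(4AN^2)^T.
\]
For a fixed code and $i\in[N]$, put
\[
w_{t,i}=\frac{\II(\bga_i\in C_k(\bxi_t))}{n'_t},\quad w_i=\sum_tw_{t,i},\quad Y_i=\sum_t\sigma_tw_{t,i}Y_{t,i},\quad v=\sum_{s,t}\frac{\II(C_k(\bxi_s)=C_k(\bxi_t))}{n'_t}.
\]
Then $|Y_i|\le w_i$. Let $I\subseteq[N]$ be the set of positions in the first trajectory that the code names, and let $I'=\{i\in[N-1]:i+1\notin I\}$. We say that the code \emph{fails} if
\[
\sum_{i\in I'}Y_i>\sqrt{2T\ell v}\qquad\text{and}\qquad\sum_{i\in I'}w_i^2\le v.
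\]

\noindent\underline{Step 2: change of measure.} Fix a code and define a law $\PP'$ as follows. The second trajectory and $\bga_1$ keep their laws. The states $\bga_i$ with $i\in I\setminus\{1\}$ are drawn independently from $\nu$. The remaining states are then generated in increasing order, each from its predecessor by the true transition law. The true law $\PP$ has density $\prod_{i\in I\setminus\{1\}}f(\bga_i|\bga_{i-1})$ with respect to $\PP'$.

Let $\mc F_i$ be generated by the second trajectory, by $(\bga_j)_{j\in I}$, and by $\bga_1,\ldots,\bga_i$. All $\bxi_t$ and $\x_t$, and also $v$, are $\mc F_1$-measurable. The weights $w_{t,i}$ are $\mc F_i$-measurable. Under $\PP'$ and for $i\in I'$, the conditional law of $\bga_{i+1}$ given $\mc F_i$ is the true transition law from $\bga_i$, so $Y_i$ has conditional mean zero. Lemma~\ref{lem:azuma} shows that the code fails with $\PP'$-probability at most $e^{-T\ell}$.

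Let $R=NS/\delta$, and let $\mc G$ be the event that $f(\bga_{i+1}|\bga_i)\le R$ for all $i\in[N-1]$. By \ref{A3} we have $\EE f(\bga_{i+1}|\bga_i)\le S$, so Markov's inequality gives $\PP(\mc G)\ge1-\delta$. On $\mc G$ the density of $\PP$ with respect to $\PP'$ is at most $R^T$. Therefore
\[
\PP(\mc G\text{ holds and some code fails})\le\big(4AN^2Re^{-\ell}\big)^T=\delta^T\le\delta.
\]

\noindent\underline{Step 3: the code of a given path.} Suppose that no code fails. Given a path and a level, choose the code that describes them, with $n'_t=n_k(\bxi_t)$ and with $\sigma_t$ the sign of $E_{t,k}$. For this code,
\[
\sum_{i=1}^NY_i=\sum_t|E_{t,k}|\qquad\text{and}\qquad\sum_{i=1}^Nw_i^2=v=Z_k.
\]
The indices in $I'$ thus contribute at most $\sqrt{2T\ell Z_k}$ to the first sum. Fewer than $T$ indices lie outside $I'$. By the Cauchy--Schwarz inequality they contribute at most $\sum_{i\notin I'}w_i\le\sqrt{TZ_k}$. As $\ell\ge1$, this proves \eqref{eq:level}.
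\end{proof}

The next proposition is the reason for the form of the kernel, and it is deterministic. It combines two known ideas. Mixtures of nested averaging operators have an explicit spectrum, as in the theory of random walks on ultrametric spaces \cite{BGPW14}. Moreover, a measure-preserving map cannot undo smoothing in $L^2$, a principle familiar from Nash-inequality bounds for nonreversible chains \cite{DS96}.

\begin{proposition}\label{prop:overlap}
Let $\bga_1,\ldots,\bga_N$ be arbitrary points of $\RR^p$, and let $K_k$ be the number of cubes of level $k$ that contain at least one of them. Then
\[
\sum_{i=1}^N\omega(\bga_i)\le2T\sum_{k=0}^{\bar k}\theta^{-k-1}K_k.
\]
\end{proposition}
\begin{proof}
Let $V_k\subseteq\RR^N$ consist of the vectors whose $i$-th entry depends only on $C_k(\bga_i)$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. The matrix $W=(\mc K(\bga_i,\bga_j))_{i,j\in[N]}$ equals $\sum_kq_k\Pi_k$. It is symmetric, positive semidefinite and doubly stochastic.

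The spaces $V_0\supseteq\cdots\supseteq V_{\bar k}$ are nested, and $\dim V_k=K_k$. Hence $W$ acts as $0$ on $V_0^\perp$, as $q_0+\cdots+q_k=1-\theta^{k+1}$ on $V_k\cap V_{k+1}^\perp$ for $k<\bar k$, and as $1$ on $V_{\bar k}$. Summing geometric series and using $T\le2^{\bar k}\le\theta^{-\bar k}$, we get
\begin{equation}\label{eq:spectrum}
\sum_{j=1}^{T}\tr(W^j)\le\sum_{k<\bar k}\theta^{-k-1}K_k+TK_{\bar k}\le\sum_{k=0}^{\bar k}\theta^{-k-1}K_k.
\end{equation}

The indices $i_2,i_3,\ldots$ of successive nodes form a Markov chain with transition matrix $P=WJ$, where $J$ is the permutation matrix of the cyclic shift $i\mapsto i+1$. The matrix $P$ is doubly stochastic, so the counting measure on $[N]$ is invariant. For $2\le s\le t$ it follows that
\[
\sum_{i=1}^N\EE\big[W_{i_si_t}\,\big|\,i_2=i\big]=\sum_{i,j}(P^{t-s})_{ij}W_{ji}=\tr(P^{t-s}W).
\]
H\"older's inequality for Schatten norms \cite[Chapter~2]{Sim05} states that $|\tr(X_1\cdots X_j)|\le\prod_{l=1}^j\|X_l\|_j$, where $\|X\|_j^j$ is the sum of the $j$-th powers of the singular values of $X$. Since $J$ is orthogonal, $P$ and $W$ have the same singular values. Thus $\tr(P^{t-s}W)\le\tr(W^{t-s+1})$. Each value of $|t-s|$ occurs at most $2T$ times in \eqref{eq:overlap}, and \eqref{eq:spectrum} finishes the proof.
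\end{proof}

With a single scale, $W$ would be a projection and the same computation would give only $2T^2K_0$. This would bring back the exponent $p+3$. The occasional long jumps in \eqref{eq:kernel} save a factor of order $T/\kappa$ in this bound, and they multiply the bias by at most $\kappa$.

We now pass from local errors to the first-stage objective.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Assume \ref{A1}--\ref{A4}. Fix any $h,r,\eta>0$ and $n\ge1$, and take $\ell$ from \eqref{eq:ell}. In either version of the method, with probability at least $1-3\delta$, the method abstains or
\[
|\widehat m_1(\x_1,\bxi_1)-m_1(\x_1,\bxi_1)|\le\mc E:=Mr+\sqrt{\frac{2\ell}{n}}+T\big(L\eta+\sqrt p\,\kappa Mh\big)+\Er[u]
\]
for every $\x_1$ in the first-stage menu. In the unrestricted form, the bound holds for every feasible $\x_1$.
\end{theorem}
\begin{proof}
We work on the event of Proposition~\ref{prop:path} and proceed backward in time.

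\noindent\underline{Stages $t=T,\ldots,2$.} The last menu contains a minimizer of $c_T$, so $\widehat Q_T=Q_T$. Let $2\le t<T$. By Lemma~\ref{lem:menu}, each of $Q_t$ and $\widehat Q_t$ is at most the minimum of its objective over the menu, and at least that minimum less $L\eta$. At an unpruned node this gives
\[
|\widehat Q_t-Q_t|(\x_{t-1},\bxi_t)\le L\eta+\max_{\x_t\in\mc A_t(\x_{t-1},\bxi_t)}\Big\{e_t(\x_t,\bxi_t)+\hE_{\bxi_t}\big[|\widehat Q_{t+1}-Q_{t+1}|(\x_t,\cdot)\big]\Big\}.
\]
Iterate this inequality and move all maxima inside the expectations, which can only increase the result. This is the perfect-information relaxation; see \cite{BSS10}. For a menu point $\x_1$ and an unpruned second-stage node $\bxi_2$, we obtain
\[
|\widehat Q_2-Q_2|(\x_1,\bxi_2)\le(T-2)L\eta+\hE\Big[\max_{\x_2,\ldots,\x_{T-1}}\sum_{t=2}^{T-1}e_t(\x_t,\bxi_t)\,\Big|\,\bxi_2\Big].
\]
The expectation is over scenarios of the tree, and the maximum is over menu decisions along the scenario. Proposition~\ref{prop:path} and Jensen's inequality now yield
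\begin{equation}\label{eq:stage2}
|\widehat Q_2-Q_2|(\x_1,\bxi_2)\le(T-2)L\eta+T\sqrt p\,\kappa Mh+u(\bxi_2).
\end{equation}
At a pruned node, $\widehat Q_2$ is the minimum of $c_2$, while $0\le m_2\le1$ and $u=1$. So \eqref{eq:stage2} holds there as well.

\noindent\underline{Stage $t=1$.} The first-stage menu is deterministic. Let $w_i$ indicate that $i$ is one of the first $n$ indices with $\bze_i\in B$. Apply Lemma~\ref{lem:azuma} to $\pm w_i\,(Q_2(\x_1,\bze_{i+1})-m_1(\x_1,\bze_i))$ with $v=n$ and $z=\ell$. In the single-trajectory version, read $\bga$ for $\bze$. Together with \ref{A4}, this shows that outside an event of probability $2Ae^{-\ell}\le\delta$, the method abstains or
\[
\big|\Er[Q_2(\x_1,\cdot)]-m_1(\x_1,\bxi_1)\big|\le Mr+\sqrt{2\ell/n}
\]
for all menu points. Adding the root average of \eqref{eq:stage2} gives the bound $\mc E-2L\eta$ on the menu. In the unrestricted form, $m_1$ and $\widehat m_1$ are both $L$-Lipschitz in $\x_1$, so passing to an arbitrary feasible point adds at most $2L\eta$.
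\end{proof}

\begin{corollary}[Suboptimality Bound]\label{cor:subopt}
On the event of Theorem~\ref{thm:gen}, any output satisfies $F(\widehat\x_1)-\min F\le2\mc E+L\eta$.
\end{corollary}
\begin{proof}
Let $\widehat F=c_1(\cdot,\bxi_1)+\widehat m_1(\cdot,\bxi_1)$. Lemma~\ref{lem:menu} provides a menu point $\x'$ with $F(\x')\le\min F+L\eta$. Then $F(\widehat\x_1)\le\widehat F(\widehat\x_1)+\mc E\le\widehat F(\x')+\mc E\le F(\x')+2\mc E$.
\end{proof}

The quantity $\mc E$ can be computed from the data and the constants $d,D,L,M,S$. Corollary~\ref{cor:subopt} therefore certifies a solution even when nothing is known about mixing or coverage. To obtain a sample complexity, it remains to bound $\Er[u]$ in advance.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts $n\ge800\ell/\epsilon^2$, so the chosen parameters give $\mc E\le\epsilon/5+\Er[u]$. If $\Er[u]\le\epsilon/4$, then Corollary~\ref{cor:subopt} bounds the suboptimality by $9\epsilon/10+\epsilon/60<\epsilon$.

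With probability at least $1-4\delta$, the event of Theorem~\ref{thm:gen} holds and all observations lie in $\Xi_0$. Since $2^{\bar k}h\le2Th\le\Delta$, the cube $\Xi_0$ meets at most $2^{-kp}K$ cubes of level $k$. Moreover, $\theta^{-k}2^{-kp}=2^{-k(p-1)/2}$. Proposition~\ref{prop:overlap} thus gives
\begin{equation}\label{eq:U}
\sum_{i=1}^Nu(\bga_i)^2\le9T\ell\sum_{i=1}^N\omega(\bga_i)\le9T\ell\cdot\frac{2T\kappa K}{\theta}=U.
\end{equation}

\noindent\underline{Part (b).} The second-stage nodes are points $\bga_i$ with $n$ distinct indices. The Cauchy--Schwarz inequality and \eqref{eq:U} give $\Er[u]\le\sqrt{U/n}\le\epsilon/4$.

\noindent\underline{Part (a).} By \eqref{eq:visits} and Markov's inequality, any fixed set $G$ satisfies $N\mu(G)\le N(G)+\tau\ell$ except with probability $e^{-\ell}$. We use this for the second trajectory with $G=B$, which by \eqref{eq:N} rules out abstention. We also use it for the first trajectory and each of the at most $K$ cubes of level $0$ that meet $\Xi_0$. Let $u_0$ equal $u$ on $\Xi_0$ and $0$ elsewhere. Since $u\le1$ is constant on these cubes, \eqref{eq:U} implies
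\[
\int u_0^2\,\mathrm d\mu\le\frac{U+\tau\ell K}{N}\le\frac{\epsilon^2}{25\,\Gamma}.
\]
By \eqref{eq:cover}, $\EE_{\bxi}[u_0]\le\epsilon/5$ for all $\bxi\in B$.

The function $u_0$ is independent of the second trajectory. Apply Lemma~\ref{lem:azuma} to the variables $w_i\,(u_0(\bze_{i+1})-\EE_{\bze_i}[u_0])$, with the root indicators $w_i$ and with the first trajectory included in $\mc F_1$. Except with probability $e^{-\ell}$,
\[
\Er[u]=\Er[u_0]\le\epsilon/5+\sqrt{2\ell/n}\le\epsilon/4.
\]
Finally, $K\le N$ by \eqref{eq:N}, so the additional failure probability is at most $(K+2)e^{-\ell}\le\delta$.
\end{proof}

We next verify the assumptions for concrete processes. The following estimate is a variant of the spectral Chernoff bounds for Markov chains \cite{Lez98}.

\begin{proposition}\label{prop:gap}
Suppose that the trajectories are stationary with law $\mu_\infty$, and that the transition operator has norm at most $\varrho<1$ on the mean-zero functions in $L^2(\mu_\infty)$. Then \eqref{eq:visits} holds with $\mu=\mu_\infty/3$ and $\tau=1/(1-\varrho^2)$.
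\end{proposition}
\begin{proof}
Write $\mc P$ for the transition operator, $\langle\cdot\rangle$ for the mean under $\mu_\infty$, $a=1-\varrho^2$ and $b=\mu_\infty(G)$. For $g\in L^2(\mu_\infty)$ let $\phi=e^{-a\II_G}g$. The hypothesis and the Cauchy--Schwarz inequality give, respectively,
\[
\langle(\mc P\phi)^2\rangle\le(1-a)\langle\phi^2\rangle+a\langle\phi\rangle^2,\qquad\langle\phi\rangle^2\le(1-2b/3)\,\langle(1+2\II_G)\phi^2\rangle.
\]
Combining them, we get $\langle(\mc P\phi)^2\rangle\le(1-2ab/3)\langle(1+2a\II_G)\phi^2\rangle\le(1-2ab/3)\langle g^2\rangle$. So the operator $g\mapsto\mc P(e^{-a\II_G}g)$ has norm at most $e^{-ab/3}$. By stationarity, $\EE e^{-aN(G)}$ is the mean of its $N$-th power applied to the constant $1$. It is therefore at most $e^{-abN/3}$.
\end{proof}

\begin{corollary}\label{cor:examples}
Assume \ref{A1}, \ref{A2} and \ref{A4}. In each of the following cases, trajectories of length $\tO(dM^pT^{p+2}\epsilon^{-p-2})$ suffice, with a constant that depends on the process and on $\bxi_1$.
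\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $\Xi$ is bounded, and $\vol(B)$ is at least a constant times $r^p$. The Lebesgue transition density is at least $\underline f>0$, and its squared $L^2$ norm is at most $S_0$ for every current state.
\item The trajectories are stationary and follow $\bxi_{t+1}=\bm C\bxi_t+\bm\varepsilon_{t+1}$. Here $\bm C$ has spectral radius below one, and the $\bm\varepsilon_t$ are i.i.d.\ nondegenerate centered Gaussian vectors.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $\nu$ uniform on $\Xi$ and $S=S_0\vol(\Xi)$. Every transition enters $G\subseteq\Xi$ with conditional probability at least $\underline f\vol(G)$. Hence
\[
\EE e^{-N(G)}\le\big(1-(1-e^{-1})\underline f\vol(G)\big)^{N-1}\le e^{-N\underline f\vol(G)/4}.
\]
Together with the Cauchy--Schwarz inequality, this gives \ref{A5} with $\mu=\underline f\vol/4$, $\tau=1$ and $\Gamma=4S_0/\underline f$.

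(ii) Choose linear coordinates in which $\mu_\infty$ is standard normal. The transition law becomes $\mc N(\bm C'\bxi,\bm I-\bm C'\bm C'^\top)$, and the singular values $\varrho_1,\ldots,\varrho_p$ of $\bm C'$ are below one. By Mehler's formula \cite{Jan97}, the singular values of the transition operator on $L^2(\mu_\infty)$ are $\prod_l\varrho_l^{j_l}$ for $\bm j\in\mathbb Z_+^p$. So Proposition~\ref{prop:gap} applies with $\varrho=\max_l\varrho_l$. Assumption \ref{A3} holds with $\nu=\mu_\infty$, $S=\prod_l(1-\varrho_l^2)^{-1}$ and $\Delta=\mc O(\sqrt{\log(N/\delta)})$. The density of a nondegenerate Gaussian law with covariance at most $\bm I$, taken relative to $\mu_\infty$, has a finite $L^2(\mu_\infty)$ norm that is continuous in the mean. This gives \eqref{eq:cover} uniformly for $r\le1$. Finally, $\mu_\infty(B)$ is at least a constant times $r^p$.
\end{proof}

\begin{remark}
Case (i) is the setting of \cite{PH24}, with two conventions made explicit. We read their square-integrability assumption as uniform in the current state, and its constant enters our bound. Their proof uses the full volume of a ball around every point of $\Xi$, whereas we need a fixed fraction of it around $\bxi_1$ only. In this setting the horizon exponent drops from $p+3$ to $p+2$. Their bound is also linear in $\max_td_t$. When the decision vector records the history it becomes $\tO(T^{p+4}\epsilon^{-p-2})$, while ours is unchanged.

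Exogenous inputs have also been exploited in finite Markov decision processes \cite{MSR26,WSSW24}. Sharp horizon dependence is known for inventory control with independent demands \cite{QSZ26}. It is also known for offline reinforcement learning from i.i.d.\ transitions with a finite Bellman-complete function class \cite{XX26}. These results do not address dependent continuous data under \ref{A1}--\ref{A4}.
\end{remark}

\section{Lower Bound}
We now show that no other method can improve the rate in Theorem~\ref{thm:main}(a). In the hard problem, the first stage decides whether to buy the right to bet at all later stages. A favorable bet is either hidden in every small cube or absent everywhere. The proof uses the classical second-moment method for mixtures \cite{IS03}.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
There are constants $c_0,C_0>0$, depending only on $p$, with the following property. Let $T\ge3$, $0<\epsilon\le c_0$, $M\ge1$, $\Gamma\ge18$, $L\ge4$ and $d\log L\ge C_0\log(MT/\epsilon)$. Then there exist costs, feasible sets and a finite family of stationary Markov processes that satisfy \ref{A1}--\ref{A5} with $D=2$, $S=\Delta=3$, $\tau\le3T$ and $\mu(B)\ge c_0r^p/\Gamma$ for $r\le1$. Any method that is $\epsilon$-optimal with probability at least $2/3$ for every process in the family needs
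\[
N\ge c_0\,\Gamma\,(d\log L)\,M^p\,T^{p+2}\epsilon^{-p-2}.
\]
The same bound without the factor $\Gamma$ holds for a family on $[0,1]^p$ that satisfies the assumptions of \cite{PH24} with $\underline f=1/2$ and $d_t=2d+1$.
\end{theorem}
\begin{proof}
Put $\vartheta=2600(p+1)\epsilon/T$, and take $c_0$ so small that $T\vartheta\le1$. Let $\bm b_1,\ldots,\bm b_H$ be a maximal $(2/L)$-separated subset of the unit ball of $\RR^d$. Then $H\ge(L/2)^d\ge L^{d/2}$.

\noindent\underline{Step 1: the processes.} The set $\Xi$ consists of an \emph{active} regime $[0,1]^p$ and an \emph{idle} regime $[2,3]\times[0,1]^{p-1}$. At each step the regime is kept with probability $1-1/T$. Otherwise it is redrawn, and it is then active with probability $\alpha=9/\Gamma\le1/2$. Let $\sigma\ge2/3$ be the probability of moving from active to active.

Tile the left half $\{\xi^{(1)}<1/2\}$ of the active regime by cubes of side $s=1/(2\lfloor M/\vartheta\rfloor)$, so that $\vartheta/(2M)\le s\le\vartheta/M$. On each cube let $g$ be $2/s$ times the distance to its boundary, and let $g=0$ elsewhere. Then $0\le g\le1$ and $\int g=1/(2(p+1))$. For $a\in\{0,\ldots,H\}$ define
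\[
\phi_a(\bxi)=\sin(4\pi a\xi^{(1)})\,\II\big(1/2\le\xi^{(1)}\le1\big).
\]
Over the active regime, $\int\phi_a=0$ for all $a$, and $\int\phi_a\phi_{a'}=\II(a=a')/4$ for $a,a'\ge1$.

Each cube $j$ carries a label $a_j$, and $a(\bga)$ is the label of the cube containing $\bga$ (or $0$ if there is none). Given the current state $\bga$ and the next regime, the next state is uniform if that regime is idle. If it is active, the next state has density
\[
1+\vartheta\,g(\bga)\,\phi_{a(\bga)}(\bxi)\in[1/2,3/2].
\]
The \emph{null} process has all labels equal to $0$. The \emph{alternatives} have all labels in $[H]$.

Call \emph{flat} the law that is active with probability $\alpha$ and uniform within each regime. One step from the flat law produces a stationary law $\mu_\infty$. Indeed, the next law depends only on the regime probabilities and on the density over the left half, and the step changes neither. The density of $\mu_\infty$ lies in $[\alpha/2,3\alpha/2]$ on the active regime and equals $1-\alpha$ on the idle one.

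Every transition law therefore dominates $\mu_\infty/(3T)$. Subtracting this part leaves $1-1/(3T)$ times a Markov operator that preserves $\mu_\infty$, so $\varrho\le1-1/(3T)$. Proposition~\ref{prop:gap} gives \eqref{eq:visits} with $\mu=\mu_\infty/3$ and $\tau\le3T$. The Lebesgue density of $\mu$ is at least $\alpha/6$, and every transition density is at most $3/2$. This yields \eqref{eq:cover} with the constant $9/\alpha=\Gamma$, the bound on $\mu(B)$, and \ref{A3} with $\nu$ uniform.

The map $\bga\mapsto g(\bga)\phi_{a(\bga)}(\bxi)$ is $(2/s)$-Lipschitz because $g$ vanishes on cube boundaries. Within a regime, the transition law is thus Lipschitz in total variation with constant $\vartheta/(2s)\le M$. Points in different regimes are at least $1$ apart. Hence the conditional expectation of every $[0,1]$-valued function is $M$-Lipschitz, and \ref{A4} will follow from \ref{A2}.

\noindent\underline{Step 2: the optimization problem.} Let $\bxi_1=(3/4,1/2,\ldots,1/2)$ and $\x_t=(z_t,\bm v_t,\bm y_t)\in\RR^{1+2d}$. At the first stage, $z_1\in[0,1]$ and $\bm v_1=\bm y_1=\bm 0$. At later stages, $z_t=z_{t-1}$, $\bm y_t=\bm v_{t-1}$ and $\|\bm v_t\|\le1$. The costs are $c_1=3\epsilon z_1$ and, for $t\ge2$,
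\[
c_t=\tfrac12\II(t=T)-\tfrac14z_t\Phi(\bm y_t,\bxi_t),\qquad\Phi(\bm y,\bxi)=\sum_{a=1}^H\max\{0,1-L\|\bm y-\bm b_a\|\}\,\phi_a(\bxi).
\]
At most one term of $\Phi$ is nonzero at any $\bm y$. So $|\Phi|\le1$, and $\Phi$ is $2L$-Lipschitz in $\bm y$.

The choice of $\bm v_t$ affects only the next cost. Under an alternative, $\max_{\bm v}\EE_{\bga}[\Phi(\bm v,\cdot)]=\sigma\vartheta g(\bga)/4$. Consequently, for $t\ge2$,
\[
Q_t(\x_{t-1},\bxi_t)=\frac12-z_{t-1}\Big(\frac14\Phi(\bm v_{t-1},\bxi_t)+\frac{\sigma\vartheta}{16}\,\EE\Big[\sum_{t'=t}^{T-1}g(\bxi_{t'})\,\Big|\,\bxi_t\Big]\Big).
\]
Under the null the last term is absent. Since $T\vartheta\le1$, assumptions \ref{A1} and \ref{A2} hold.

We have $g(\bxi_1)=0$, so $\EE_{\bxi_1}[\Phi(\bm 0,\cdot)]=0$. The expected number of active stages among $2,\ldots,T-1$ is at least $(T-2)(1-1/T)^{T-2}\ge T/9$. Thus $F$ is affine in $z_1$. Its slope is $3\epsilon$ under the null, and under every alternative it is at most
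\[
3\epsilon-\frac23\cdot\frac{\vartheta}{16}\cdot\frac{1}{2(p+1)}\cdot\frac T9\le-3\epsilon.
\]
An $\epsilon$-optimal decision has $z_1\le1/3$ in the first case and $z_1\ge2/3$ in the second. Let $\PP_0$ be the law of the data under the null, and let $\PP_1$ be their law when the labels are independent and uniform on $[H]$. A method as in the theorem forces the total variation distance between $\PP_0$ and $\PP_1$ to be at least $1/3$.

\noindent\underline{Step 3: the distance between the laws.} Prepend a state with the flat law to each trajectory. This can only increase the distance, and it leaves $2N+3\le4N$ observations. For given labels, the likelihood ratio to the null is $\prod_j\Lambda_j(a_j)$. Here $\Lambda_j(a)$ is the product of $1+\vartheta g(\bga)\phi_a(\bxi)$ over the observed transitions $\bga\to\bxi$ from cube $j$ into the right half of the active regime. Hence $\mathrm d\PP_1/\mathrm d\PP_0=\prod_j\bar\Lambda_j$ with $\bar\Lambda_j=H^{-1}\sum_{a=1}^H\Lambda_j(a)$.

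Let $\mc S$ record the regimes, the times spent in the left half, and the states at those times. Under $\PP_0$ and given $\mc S$, the observations in the right half are independent and uniform. So the $\bar\Lambda_j$ are conditionally independent with mean one. If $N_j$ is the number of visits to cube $j$, then $\EE_0[\Lambda_j(a)\Lambda_j(a')|\mc S]$ equals $1$ for $a\ne a'$ and is at most $(1+\vartheta^2/2)^{N_j}$ for $a=a'$. Telescoping the product gives
\[
\EE_0\Big[\Big|\prod_j\bar\Lambda_j-1\Big|\,\Big|\,\mc S\Big]\le\sum_j\EE_0\big[|\bar\Lambda_j-1|\,\big|\,\mc S\big]\le\sum_j\sqrt{(1+\vartheta^2/2)^{N_j}/H}.
\]

The regimes have the same law under $\PP_0$ and $\PP_1$. By Markov's inequality, the number $N'$ of active observations is at most $40\alpha N$ with probability at least $9/10$. Given the regimes, $N_j$ is binomial with parameters $N'$ and $s^p$. There are fewer than $s^{-p}$ cubes, so Jensen's inequality bounds the total variation distance by
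\[
\frac1{10}+s^{-p}H^{-1/2}\exp(10\,\alpha Ns^p\vartheta^2).
\]
Suppose that $N\le(\log H)/(40\alpha s^p\vartheta^2)$. The second term is then at most $s^{-p}H^{-1/4}\le(MT/\epsilon)^pL^{-d/8}$, which is below $1/10$ when $C_0$ is large. This contradicts Step~2. Therefore
\[
N>\frac{\log H}{40\alpha s^p\vartheta^2}\ge\frac{(d\log L)\,M^p}{80\,\alpha\,\vartheta^{p+2}},
\]
which is the stated bound.

For the last assertion, take $\alpha=1$ and delete the idle regime. The transition densities then lie in $[1/2,3/2]$. The Lipschitz bound of Step~1 applies to the conditional means of both $Q_t$ and $Q_t^2$, as \cite{PH24} requires. Steps 2 and 3 are unchanged.
\end{proof}

\begin{remark}
The condition on $d\log L$ holds for fixed $L$ and logarithmic $d$, and also for fixed $d$ and polynomially large $L$. Hence no bound that is polynomial in $d$ and $\log L$ can have an exponent below $p+2$ in $T$ or in $1/\epsilon$. If moreover $p\ge2$, $L\ge\Gamma MT/\epsilon$ and $\delta$ is fixed, then $\kappa<4$ and $\ell=\mc O(d\log L)$ at the sample size \eqref{eq:N}. In that range Theorems~\ref{thm:main}(a) and~\ref{thm:lower} agree up to a constant factor. Theorem~\ref{thm:lower} makes no claim when $d$ and $L$ both stay fixed as $T/\epsilon$ grows.
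\end{remark}

\section{Conclusion}
Trajectories of length $\tO(T^{p+2}\epsilon^{-p-2})$ determine a near-optimal first-stage decision for a multistage problem with Markovian data, and these exponents cannot be lowered in general. Neither a positive transition density nor a bound on the set of reachable decisions is needed. The improvement comes from controlling errors along whole scenarios and from a kernel under which scenarios seldom reuse observations.

Like the main theorem of \cite{PH24}, our guarantees concern the first-stage decision. We have not determined whether a near-optimal policy for all stages can be learned at the same rate under these assumptions, or whether the original MRST weights attain it. The cost of solving the tree problem, and its numerical performance, also remain to be studied.

\begin{thebibliography}{99}

\bibitem{BBBW22} Backhoff, J., Bartl, D., Beiglb\"ock, M., and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. \emph{Annals of Applied Probability}, 32(1):529--550.

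\bibitem{BGPW14} Bendikov, A., Grigor'yan, A., Pittet, C., and Woess, W. (2014). Isotropic Markov semigroups on ultra-metric spaces. \emph{Russian Mathematical Surveys}, 69(4):589--680.

\bibitem{BSS10} Brown, D.~B., Smith, J.~E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 58(4):785--801.

\bibitem{DS96} Diaconis, P. and Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. \emph{Journal of Theoretical Probability}, 9:459--510.

\bibitem{IS03} Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem{Jan97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{Lez98} Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Annals of Applied Probability}, 8(3):849--867.

\bibitem{LW86} Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

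\bibitem{MSR26} Maran, D., Salaorni, D., and Restelli, M. (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.

\bibitem{MS08} Munos, R. and Szepesv\'ari, C. (2008). Finite-time bounds for fitted value iteration. \emph{Journal of Machine Learning Research}, 9:815--857.

\bibitem{OS02} Ormoneit, D. and Sen, \'S. (2002). Kernel-based reinforcement learning. \emph{Machine Learning}, 49:161--178.

\bibitem{PH24} Park, H. and Hanasusanto, G.~A. (2024). Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

\bibitem{PJH22} Park, H., Jia, Z., and Hanasusanto, G.~A. (2022). Data-driven stochastic dual dynamic programming: Performance guarantees and regularization schemes. Optimization Online.

\bibitem{PP16} Pflug, G.~C. and Pichler, A. (2016). From empirical observations to tree models for stochastic optimization: Convergence properties. \emph{SIAM Journal on Optimization}, 26(3):1715--1740.

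\bibitem{QSZ26} Qin, H., Simchi-Levi, D., and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

\bibitem{RW98} Rockafellar, R.~T. and Wets, R.~J.-B. (1998). \emph{Variational Analysis}. Springer.

\bibitem{Sha06} Shapiro, A. (2006). On complexity of multistage stochastic programs. \emph{Operations Research Letters}, 34(1):1--8.

\bibitem{SN05} Shapiro, A. and Nemirovski, A. (2005). On complexity of stochastic programming problems. In \emph{Continuous Optimization: Current Trends and Modern Applications}, pages 111--146. Springer.

\bibitem{Sim05} Simon, B. (2005). \emph{Trace Ideals and Their Applications}, second edition. American Mathematical Society.

\bibitem{WSSW24} Wan, J., Sinclair, S.~R., Shah, D., and Wainwright, M.~J. (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

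\bibitem{XX26} Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

\bibitem{XJ20} Xie, T. and Jiang, N. (2020). $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. In \emph{Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence}.

\end{thebibliography}
\end{document}
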